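\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tphi}{\tilde\varphi}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diam}{diam}

\title{The ignition number of neuronal networks with gap-junction couplings near their continuum limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider periodic lattices of $N$ cubic FitzHugh-Nagumo neurons with electrical synapses, and ask how many neurons must receive an instantaneous stimulus, of arbitrary strength, for all of them to fire within a fixed later time window. Canuto and Cattani obtained one and the same reaction-diffusion limit from two families of networks: i) nearest-neighbour networks with growing conductances; ii) networks with fixed conductances and growing range. We prove that the two families answer this question very differently. On a ring the number is of order $\sqrt{\log N}$ for the first and $N^{2/3}$ for the second. The orders are $N^{1/2}$ and $N^{3/4}$ in two dimensions, and $N^{2/3}$ and $N^{4/5}$ in three. For all but countably many firing thresholds we obtain an asymptotic equivalent, in terms of a critical mass of the limit equation. The one-dimensional result rests on an asymptotically exact formula for the mass that survives the initial layer, valid for every non-negative stimulus of small capacity. It also identifies the continuum limit of non-negative stimuli of unbounded amplitude, when their local capacities converge and have a bounded sum.
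\end{abstract}

\section{Introduction}
A continuum model is meant to predict how a large network responds to a stimulus. Its derivation usually assumes that the action potential varies smoothly from cell to cell. A stimulus, however, may be applied to a few individual cells, and then the validity of the model is no longer clear.

Canuto and Cattani~\cite{CC} describe two ways of enlarging a lattice of FitzHugh-Nagumo neurons coupled by gap junctions. In their Approach~I only nearest neighbours interact, and the conductance grows with the number $N$ of neurons. In their Approach~II the conductance is essentially fixed, and the range of the connections grows. On smooth data the two approaches lead to the same partial differential equation. The first experiment in~\cite{CC} starts a pair of pulses from a single neuron, whereas the convergence experiments stimulate a number of neurons proportional to $N$. This suggests our question. \emph{If the position and the strength of the stimuli can be chosen freely, how many neurons are needed to make the whole network fire?} We call this number the \emph{ignition number}.

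In physiology, the size of the smallest piece of tissue able to start a wave has been studied since Rushton's liminal length~\cite{Rushton}; see~\cite{Xie} for cell counts in cardiac simulations. For scalar equations, sharp thresholds between extinction and propagation were proved in~\cite{Zlatos,DuMatano} and quantified in~\cite{ADF}. The effect of fragmenting the initial datum is analysed in~\cite{AHR,ADHR}. These results concern the continuous equation, in which a finite set of points has no effect at all. They cannot provide a number of neurons.

A strongly stimulated neuron is governed at first by the cubic term of its kinetics. Hence the relevant equation is $w_t=\Delta w-w^3$, for which dimension one is critical. Brezis and Friedman~\cite{BF} showed that solutions starting from approximate Dirac masses tend to zero, and Baras and Pierre~\cite{BP} characterized the admissible measures by a capacity. For a fixed datum, Gmira and V\'eron~\cite{GV} found the logarithmic decay of the mass. The closest results to ours are those of Marcus and V\'eron~\cite{MV}, who bound the maximal solution issued from any closed set, above and below, by a capacitary potential. Their bounds hold up to multiplicative constants. In the critical case and for small capacity, we determine the surviving mass up to a factor tending to one, uniformly in the datum. Our test functions follow the idea of~\cite{BP,MV}, and our lower bound is a relative entropy computation of the kind used in~\cite{MMP}. The resulting cubic energy is reminiscent of the nonlinear capacities on trees of Pemantle and Peres~\cite{PP}.

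The paper is organized as follows. Section~\ref{sec:model} introduces a class of networks containing both approaches. Section~\ref{sec:abs} defines the \emph{charge} of a stimulus, which is the mass left after the initial layer. On the ring, we express small charges by a variational formula (Theorem~\ref{th:cap}). From it we deduce the charge $\mu_N$ of one neuron (Theorem~\ref{th:one}) and the continuum limit of general non-negative stimuli (Theorem~\ref{th:arb}). Section~\ref{sec:multi} computes $\mu_N$ in two and three dimensions. In Section~\ref{sec:ign} we prove that, if the admissible amplitude diverges with $N$, then $M/\mu_N$ neurons produce in the limit exactly the responses that the continuous model produces, up to closure, from data of mass at most $M$ (Theorem~\ref{th:reach}). The ignition number follows (Theorems~\ref{th:ign} and~\ref{th:nag}).

\section{The network and its stimuli}\label{sec:model}
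Let $m\in\{1,2,3\}$, $B=\R^m/\Z^m$, $h=1/n$ and $N=n^m$. The neurons occupy the lattice $B_N=h\Z^m/\Z^m$. For lattice functions we write $\int\varphi=N^{-1}\sum_x\varphi(x)$, and norms and convolutions refer to this measure. The coupling is
\[
\cL v(x)=\sum_{j\in\Z^m\setminus\{0\}}\omega_j\,\big(v(x+hj)-v(x)\big)\;.
\]
For some $d_N>0$ and $Q=Q_N\ge1$, we assume that $\omega_j=d_N$ if $|j|\le Q$, that $0\le\omega_j\le d_N$ if $Q<|j|\le2Q$, and that $\omega_j=0$ otherwise. The outer shell accommodates the rectifying synapses of~\cite{CC}. We assume throughout that, as $N\to\infty$,
\begin{equation}\label{eq:H}
hQ\to0\;,\quad c_N:=h\sum_j\omega_j\,j\to c^*\;,\quad D_N:=\frac{h^2}2\sum_j\omega_j\,jj^T\to d^*I\;,
\end{equation}
with $c^*\in\R^m$ and $d^*>0$. In their symmetric versions, the two approaches have an empty outer shell, and
\begin{itemize}
\item Approach I: $Q=1$ and $d_N=d^*n^2$;
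\item Approach II: $d_N\to d>0$, so that $Q\simeq N^{2/(m(m+2))}$.
\end{itemize}
The symbols $\sim$, $\simeq$ and $\lesssim$ denote asymptotic equivalence, two-sided bounds and upper bounds, as in~\cite{CC}. Constants $K$ are independent of $N$ and, unless otherwise stated, of the stimulus; $N$ is always large. The total conductance of a neuron is
\[
\lambda=\sum_j\omega_j\simeq d_NQ^m\simeq(hQ)^{-2}\to\infty\;.
\]

Given $0<a<1$, $b\ge0$ and $c>0$, the network obeys
\begin{equation}\label{eq:net}
\dot v=\cL v+F(v)-r\;,\qquad\dot r=bv-cr\;,\qquad F(v)=-v(a-v)(1-v)\;.
\end{equation}
A \emph{stimulus} is a real function $\varphi$ on $B_N$, and its \emph{response} is the solution with $v(0)=\varphi$, $r(0)=0$. The continuous model is
\begin{equation}\label{eq:pde}
\partial_tv=d^*\Delta v+c^*\cdot\nabla v+F(v)-r\;,\qquad r(t)=b\int_0^te^{-c(t-s)}v(s)\,ds\;.
\end{equation}
By a solution we mean a mild solution that is continuous for $t>0$ and is $O(t^{-1/2})$ as $t\to0$. The bounded solution with smooth initial datum $\varphi$ is denoted by $v^\varphi$. We write $v_N\to v$ if $\max_{B_N}|v_N(t)-v(t)|\to0$ uniformly on compact subsets of $(0,\infty)$.

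\begin{definition}\label{def:ign}
Fix $0<\tau<T$ and a threshold $\vartheta$ with $a<\vartheta<1-b\tau^2/2$, and set
\[
\Phi(v)=\min_x\max_{\tau\le t\le T}v(t,x)\;.
\]
A stimulus \emph{ignites} the network if its response satisfies $\Phi(v)>\vartheta$. For $1\le A\le\infty$, the \emph{ignition number} $k_N^*(A)$ is the least size of the support of an igniting stimulus with $|\varphi|\le A$. The \emph{critical mass} is
\[
M_*(\vartheta)=\inf\{\|\varphi\|_1:\ \varphi\in C^\infty(B),\ \Phi(v^\varphi)>\vartheta\}\;.
\]
\end{definition}

The constant datum $\varphi=1$ ignites. Indeed, as long as $v\ge a$ we have $v\le1$ and $\dot v\ge-bt$, whence $v(\tau)\ge1-b\tau^2/2$. Thus $k_N^*\le N$ and $M_*\le1$. For the parameters of~\cite{CC} one may take, for instance, $\tau=1$ and $\vartheta=1/2$.

\section{Diffusion and absorption within the network}\label{sec:abs}
\subsection{Linear diffusion}
Write $\cL=\lambda(\Pi-I)$, so that $\Pi$ is an averaging operator, and let $P_t=e^{t\cL}$. Let $q_t$ be the convolution kernel of $P_t\Pi$, and $g_t$ the periodic heat kernel of $\nabla\cdot D_N\nabla+c_N\cdot\nabla$. Set $\zeta(s)=(e^{2s}-1)^{-1/2}$. We call \emph{delay} any probability density $\beta$ on $(0,\infty)$ such that $\beta(s)\le2\lambda\zeta(\lambda s)$, and we define $q_t^\beta=\int_0^t\beta(s)q_{t-s}\,ds$.

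\begin{proposition}\label{pr:kernel}
Uniformly in the delay $\beta$,
\begin{align}
\|q_t^\beta\|_\infty&\lesssim(t+1/\lambda)^{-m/2}&&\text{for }0<t\le1\;,\label{eq:k1}\\
\|q_t^\beta-g_t\|_\infty&\lesssim t^{-m/2}(\lambda t)^{-1/2}&&\text{for }1/\lambda\le t\le1\;.\label{eq:k2}
\end{align}
\end{proposition}
\begin{proof}
The kernel of $\Pi$, hence $q_t$, is $O(NQ^{-m})=O(\lambda^{m/2})$. For $\xi\in2\pi\Z^m$ with $h\xi\in(-\pi,\pi]^m$, let $\psi(\xi)$ be the symbol of $-\cL$, and $\hat\pi=1-\psi/\lambda$ that of $\Pi$. Parseval's identity gives $\sum_\xi|\hat\pi|^2\lesssim\lambda^{m/2}$. Moreover,
\[
\operatorname{Re}\psi\gtrsim\min(|\xi|^2,\lambda)\;,\qquad\psi=-ic_N\cdot\xi+\xi^TD_N\xi+O(|\xi|^3\lambda^{-1/2})\;.
\]
For the first estimate, sum $1-\cos(hj\cdot\xi)$ along lines parallel to the largest component $\xi_i$ of $\xi$. The ball $|j|\le Q$ contains $\gtrsim Q^{m-1}$ such lines with $p\simeq Q$ points, $p\ge2$. Each contributes at least $p-|\sin(ph\xi_i/2)/\sin(h\xi_i/2)|\gtrsim p\min(p^2h^2\xi_i^2,1)$.

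Let $\lambda t\ge1/2$, and let $\kappa>0$ be a small constant. For $|\xi|\le1/(hQ)$ we get
\[
|e^{-t\psi}\hat\pi-\hat g_t|\lesssim\lambda^{-1/2}(|\xi|+t|\xi|^3)e^{-\kappa t|\xi|^2}\;,
\]
and these terms add up to $O(t^{-m/2}(\lambda t)^{-1/2})$. For the other frequencies we subtract the operator $e^{-\lambda t}\Pi$ and use $|(e^{-t\psi}-e^{-\lambda t})\hat\pi|\le\lambda t\,e^{-\kappa\lambda t}|\hat\pi|^2$. These terms, the kernel and the low frequencies of $e^{-\lambda t}\Pi$, and the high frequencies of $g_t$ contribute $O(\lambda^{m/2}(1+\lambda t)e^{-\kappa\lambda t})$. This proves both bounds for $q_t$. They pass to $q_t^\beta$ because $\int_{t/2}^\infty\beta\lesssim e^{-\lambda t/2}$, $\int s\beta\lesssim1/\lambda$, and $\|g_{t-s}-g_t\|_\infty\lesssim st^{-1-m/2}$ for $s\le t/2$.
\end{proof}

With $\beta(s)=\lambda e^{-\lambda s}$ we have $P_t\varphi=e^{-\lambda t}\varphi+q_t^\beta*\varphi$. Therefore
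\begin{equation}\label{eq:smooth}
\|P_t\varphi\|_\infty\le e^{-\lambda t}\|\varphi\|_\infty+Kt^{-m/2}\|\varphi\|_1\qquad(0<t\le1)\;.
\end{equation}

\subsection{Bounds that do not depend on the stimulus}
\begin{proposition}\label{pr:compact}
The following hold on bounded time intervals.
\begin{itemize}
\item[i)] Every response satisfies $|v|\le Kt^{-1/2}$ and $|r|\le Kt^{1/2}$.
\item[ii)] For two solutions, $\|v-v'\|_1+\|r-r'\|_1$ grows at most by a factor $e^{Kt}$ in time $t$. For two responses, if $t\ge t_0>0$ and $\delta\le\min(1,t_0/2)$, then
\[
\|(v-v')(t)\|_\infty\le K_{t_0}(e^{-\lambda\delta}+\delta)+K\delta^{-m/2}\|(v-v')(t-\delta)\|_1\;.
\]
The same holds for~\eqref{eq:pde}, without the term $e^{-\lambda\delta}$.
\item[iii)] Every sequence of responses has a subsequence converging to a solution of~\eqref{eq:pde}. The responses to a fixed smooth $\varphi$ converge to $v^\varphi$.
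\end{itemize}
\end{proposition}
\begin{proof}
i) Suppose that $\max|v|$ first reaches $V=Kt^{-1/2}$ at time $t$. Then $|r|\le2bK\sqrt t$, and at a maximum point $\partial_t|v|\le-V^3+(1+a)V^2+2bK\sqrt t$. For large $K$ this is smaller than $\dot V=-V/(2t)$, a contradiction.

ii) The first claim follows from $\partial_t|v-v'|\le\cL|v-v'|+\sup F'\,|v-v'|+|r-r'|$, since $F'$ is bounded above. The second follows from Duhamel's formula, i) and~\eqref{eq:smooth}.

iii) Let $g^*_t$ be the heat kernel of the limit operator. For $s\ge t_0$ and $\delta\le t-s\le2\delta$, Duhamel's formula and~\eqref{eq:k2} give $v_N(t)=g^*_{t-s}*v_N(s)+O(\delta)+o(1)$. The first term is Lipschitz in $(t,x)$, uniformly in $N$. The Arzel\`a-Ascoli argument gives a convergent subsequence, and we pass to the limit in Duhamel's formula, using i) for the integral that defines $r$. If $\varphi$ is smooth, then $\cL\varphi$ is bounded and $v_N(t)=\varphi+O(t)$, so that the limit is $v^\varphi$.
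\end{proof}

\subsection{The charge of a stimulus}
For $\varphi\ge0$, consider the absorption equation
\begin{equation}\label{eq:abs}
\dot w=\cL w-w^3\;,\qquad w(0)=\varphi\;.
\end{equation}
Its flow is order-preserving, subadditive and contracting in $L^1$, and $0\le w\le(2t)^{-1/2}$. The compactness argument above applies to it as well.

\begin{definition}
The \emph{charge} of $\varphi\ge0$ is $\cM_N(\varphi)=\|w(1)\|_1$. The charge of one neuron is $\mu_N(A)=\cM_N(A\mathbf 1_{\{0\}})$, and $\mu_N(\infty)=\sup_A\mu_N(A)$.
\end{definition}

\begin{proposition}\label{pr:plateau}
Let $v$ be the response to $\varphi$, let $w$ solve~\eqref{eq:abs} with datum $|\varphi|$, and put $\cM=\|w(1)\|_1$. For $0<t\le1$ and $\eps>0$,
\begin{gather}
|v|\le(1+\eps)w+K_\eps t\;,\qquad v\ge w-Kt\ \text{ if }\varphi\ge0\;,\label{eq:vw}\\
\|w(t)\|_\infty^2\lesssim t^{-1}e^{-\lambda t}+t^{-m}\|w(t)\|_1^2\;,\label{eq:winf}\\
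\cM\le\|w(t)\|_1\le\cM\exp\big(K_t(e^{-\lambda t}+\cM^2)\big)\;.\label{eq:plateau}
\end{gather}
\end{proposition}
\begin{proof}
Since $r$ is bounded, $\partial_t|v|\le\cL|v|-(1+\eps)^{-2}|v|^3+K_\eps$ and $\dot v\ge\cL v-v^3-K$. The comparison principle gives~\eqref{eq:vw}. Next,
\begin{equation}\label{eq:logmass}
0\le-\frac d{dt}\log\|w\|_1\le\|w\|_\infty^2\le\frac1{2t}\;.
\end{equation}
Hence $\|w(t/2)\|_1\le\sqrt2\|w(t)\|_1$, and~\eqref{eq:winf} follows by applying~\eqref{eq:smooth} to $w(t)\le P_{t/2}w(t/2)$. Also $\|w(t)\|_1\le t^{-1/2}\cM$. Inserting this in~\eqref{eq:winf} and integrating~\eqref{eq:logmass} gives~\eqref{eq:plateau}.
\end{proof}

A neuron that receives nothing back from its neighbours follows $\dot z=-\lambda z-z^3$, $z(0)=\varphi$. The total amount that it passes on is
\begin{equation}\label{eq:tilde}
\tphi:=\lambda\int_0^\infty z\,dt=\int_0^\varphi\frac{\lambda\,dz}{\lambda+z^2}=\sqrt\lambda\,\arctan\frac{\varphi}{\sqrt\lambda}\;.
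\end{equation}
We define $\tilde A$ in the same way for a number $A\le\infty$. Solving the equation gives $z(t)\le\min(\varphi,\sqrt\lambda)\,\zeta(\lambda t)$. Thus $\beta_x=\lambda z(\cdot,x)/\tphi(x)$ is a delay for each $x$ in the support of $\varphi$. The remainder $y=w-z$ is non-negative and solves
\begin{equation}\label{eq:y}
\dot y=\cL y+\lambda\Pi z-y^3-3zyw\;,\qquad y(0)=0\;.
\end{equation}
For $\rho\ge0$ vanishing outside the support of $\varphi$, let $u_\rho$ solve $\dot u=\cL u+\lambda\Pi(z\rho/\tphi)$ with $u(0)=0$. Explicitly, $u_\rho(t,x')=\int\rho(x)q_t^{\beta_x}(x'-x)\,dx$. We set
\[
J(\rho)=\int\frac{\rho^3}{\tphi^2}+2\int_0^1\!\!\int u_\rho^3\;,
\]
the first integral being restricted to the support of $\rho$.

\begin{proposition}\label{pr:lower}
If $\int\rho=1$, then
\[
(1-Ke^{-\lambda})J(\rho)^{-1/2}-K\lambda^{m/2-1}\|\varphi\|_\infty\|\tphi\|_1^2\le\cM_N(\varphi)\le(1+Ke^{-\lambda})\|\tphi\|_1\;.
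\]
\end{proposition}
\begin{proof}
The upper bound follows from $y\le u_{\tphi}$ and $z(1)\lesssim e^{-\lambda}\tphi$.

Let $Y\ge y$ solve~\eqref{eq:y} without its last term. By~\eqref{eq:k1}, $y\lesssim\lambda^{m/2}\|\tphi\|_1$. Since $w\le\|\varphi\|_\infty$ and $\int_0^\infty\|z\|_1=\|\tphi\|_1/\lambda$,
\[
\|(Y-y)(1)\|_1\le3\int_0^1\!\!\int zyw\lesssim\lambda^{m/2-1}\|\varphi\|_\infty\|\tphi\|_1^2\;.
\]
Put $u=u_\rho$ and $p=u/Y$. For fixed $N$, $Y$ is positive for $t>0$, and $p$ is bounded because $Y\gtrsim u_{\tphi}$. The inequality $3p^2p'-2p^3\le p'^3$, valid for $p,p'\ge0$, gives
\[
\partial_t\frac{u^3}{Y^2}=3p^2\dot u-2p^3\dot Y\le\cL\frac{u^3}{Y^2}+\lambda\Pi\Big(z\frac{\rho^3}{\tphi^3}\Big)+2u^3\;.
\]
Integrating, we find $\int u(1)^3/Y(1)^2\le J(\rho)$. H\"older's inequality then yields $\|u(1)\|_1^3\le J(\rho)\|Y(1)\|_1^2$, and $\|u(1)\|_1\ge1-Ke^{-\lambda}$.
\end{proof}

\section{One-dimensional dynamics}\label{sec:1d}
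In this section $m=1$, and we set
\[
\gamma=\frac1{\sqrt3\,\pi d^*}\;.
\]

\subsection{A variational formula for the charge}
Let $\diam(x_1,x_2,x_3)$ be the largest of the three mutual distances on the ring.

\begin{definition}
The \emph{capacity} of a stimulus $\varphi\ge0$ is defined by $\Capa_N(0)=0$ and otherwise by $\Capa_N(\varphi)^{-2}=\min E(\rho)$, where
\begin{equation}\label{eq:E}
E(\rho)=\int\frac{\rho^3}{\tphi^2}+\gamma\iiint\rho(x_1)\rho(x_2)\rho(x_3)\log\frac1{\diam(x_1,x_2,x_3)+hQ}\;.
\end{equation}
The minimum is over the probability densities $\rho$ vanishing outside the support of $\varphi$.
\end{definition}

\begin{proposition}\label{pr:log}
Uniformly in $\varphi$ and in the probability density $\rho$, one has $J(\rho)=(1+o(1))E(\rho)+O(1)$.
\end{proposition}
\begin{proof}
It is enough to prove that, for any three delays,
\begin{equation}\label{eq:three}
2\int_0^1\!\!\int\prod_{i=1}^3q_t^{\beta_i}(x-x_i)\,dx\,dt=\frac1{\sqrt3\,\pi D_N}\log\frac1{\diam(x_1,x_2,x_3)+hQ}+O(1)\;.
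\end{equation}
By~\eqref{eq:k1}, the times $t\le1/\lambda$ contribute $O(1)$. For larger times we replace each kernel by $g_t$, using~\eqref{eq:k2}, and then the lattice sum by an integral over $B$. The error is $O(\lambda^{-1/2}t^{-3/2})$, whose time integral is $O(1)$. A Gaussian computation gives
\[
\int_B\prod_{i=1}^3g_t(x-x_i)\,dx=\frac1{4\sqrt3\,\pi D_Nt}\sum_{l\in\Z^2}\exp\Big(-\frac{S(x_1,x_2+l_1,x_3+l_2)}{12D_Nt}\Big)\;,
\]
where $S$ is the sum of the three squared differences. Choose the representatives of $x_2,x_3$ closest to $x_1$. Then $S\simeq\diam^2$ for $l=0$, while $S\gtrsim|l|^2$ for $l\ne0$. The terms with $l\neq0$ contribute $O(1)$. For $l=0$ we use
\[
\int_{1/\lambda}^1e^{-S/(12D_Nt)}\frac{dt}t=\log\frac1{S+1/\lambda}+O(1)\;,
\]
and~\eqref{eq:three} follows since $1/\lambda\simeq(hQ)^2$.
\end{proof}

The next estimate shows that the lower bound of Proposition~\ref{pr:lower} is sharp.

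\begin{proposition}\label{pr:upper}
Let $\varphi\ge0$ be non-zero, and $C^{-2}=\min\{J(\rho):\int\rho=1\}$. For each $\eps>0$ and all $N\ge N_\eps$,
\[
\cM_N(\varphi)\le(1+\eps)C+K_\eps C^2\;.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the equilibrium potential.} Let $\rho\ge0$ maximize $\frac32\int\rho-\frac12J(\rho)$, without normalization. Since $J$ is homogeneous of degree three, $\int\rho=J(\rho)=C$. Put $u=u_\rho$, and define $U$ by
\[
-\dot U=\cL^*U+2u^2\ \text{ on }(0,1)\;,\qquad U=0\ \text{ for }t\ge1\;.
\]
For $x$ in the support of $\varphi$, let $\langle G\rangle_x=\int_0^\infty\beta_x(s)\,\Pi^*G(s,x)\,ds$. This is an average of the space-time function $G$. By duality, $2\int_0^1\int u^2u_{\rho'}=\int\rho'(x)\langle U\rangle_x\,dx$. Varying $\rho$ in non-negative directions, we obtain
\begin{equation}\label{eq:EL}
1-\langle U\rangle_x\le\rho(x)^2/\tphi(x)^2\;.
\end{equation}

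\emph{Step 2: the potential varies slowly.} Let $\Gamma=\sum_j\omega_j(U(\cdot-hj)-U)^2$ and $\cD(t)=\int\Gamma(t)$. By~\eqref{eq:k1}, $u\lesssim C(t+1/\lambda)^{-1/2}$. Since $\iint u^3\le C$,
\begin{equation}\label{eq:u4}
\int_0^1(t+1/\lambda)^{1/2}\|u\|_4^4\,dt\lesssim C^2\;.
\end{equation}
In Fourier variables $\cD=2\sum_\xi\operatorname{Re}\psi\,|\hat U|^2$. As $Xe^{-2tX}\le1/t$ for $X\ge0$, Duhamel's formula gives $\cD(t)^{1/2}\lesssim\int_t^1(s-t)^{-1/2}\|u(s)\|_4^2\,ds$. The kernel $t^{-1/4}(s-t)^{-1/2}s^{-1/4}\mathbf 1_{s>t}$ is homogeneous of degree $-1$, and $\int_1^\infty(s-1)^{-1/2}s^{-3/4}\,ds<\infty$. By Schur's test it is bounded on $L^2(0,\infty)$. Hence~\eqref{eq:u4} implies
\begin{equation}\label{eq:hardy}
\int_0^1t^{-1/2}\cD(t)\,dt\lesssim C^2\;.
\end{equation}
Since $\|\cL^*U\|_2^2\le\lambda\cD$, these two estimates give
\[
\|U(s)-U(0)\|_2^2\le s\int_0^s\|\dot U\|_2^2\lesssim C^2\big(\lambda s^{3/2}+\lambda^{1/2}s\big)\;.
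\]
Finally, $\tphi(x)\beta_x(s)\le\lambda^{3/2}\zeta(\lambda s)$ and $\lambda^{1/2}\zeta(\lambda s)\le s^{-1/2}$. Therefore
\begin{multline}\label{eq:var}
\int\tphi(x)\big\langle(U-U(0,x))^2\big\rangle_x\,dx\\
\le2\int_0^\infty\lambda^{3/2}\zeta(\lambda s)\Big(\frac{\cD(s)}\lambda+\|U(s)-U(0)\|_2^2\Big)ds\lesssim C^2\;.
\end{multline}

\emph{Step 3: the test function.} Assume $\eps<1/2$. Let $H(\eta)$ be equal to $0$ for $\eta\le0$, to $(\eta^2/4\eps)^{3/2}$ for $0\le\eta\le2\eps$, and to $(\eta-\eps)^{3/2}$ for $\eta\ge2\eps$. Then $H$ is $C^1$, and
\[
H(\eta)\le\eta_+^{3/2}\;,\qquad0\le H'\le\tfrac32H^{1/3}\;,\qquad|H''|\le K_\eps\;.
\]
With $\eta=1-U$, Taylor's formula gives $(\partial_t+\cL^*)H(\eta)\le3u^2H(\eta)^{1/3}+K_\eps\Gamma$. We test~\eqref{eq:y} with $H(\eta)$. Using $y\le t^{-1/2}$, and $3u^2X-X^3\le2u^3$ for $X=yH(\eta)^{1/3}$, we get
\[
\frac d{dt}\int yH(\eta)\le\int\lambda z\,\Pi^*H(\eta)+2\int u^3+K_\eps t^{-1/2}\cD\;.
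\]
We integrate over $(0,1)$ and add $H(1)\int_1^\infty\int\lambda z$ to both sides. By~\eqref{eq:tilde} and $z(1)\le\sqrt\lambda\,\zeta(\lambda)$, we have $\lambda\int_1^\infty z=(1-o(1))z(1)$. Thus, by~\eqref{eq:hardy},
\[
(1-o(1))H(1)\cM_N(\varphi)\le\int\tphi(x)\langle H(\eta)\rangle_x\,dx+2\int_0^1\!\!\int u^3+K_\eps C^2\;.
\]
Expanding $H$ about $\langle\eta\rangle_x$ and using~\eqref{eq:EL}, we have
\[
\langle H(\eta)\rangle_x\le\rho^3/\tphi^3+K_\eps\big\langle(U-U(0,x))^2\big\rangle_x\;.
\]
By~\eqref{eq:var}, the right-hand side of the previous inequality is at most $J(\rho)+K_\eps C^2=C+K_\eps C^2$. Since $H(1)=(1-\eps)^{3/2}$, the result follows after renaming $\eps$.
\end{proof}

\begin{theorem}\label{th:cap}
Let $m=1$ and assume~\eqref{eq:H}. For every $\eps>0$ there are $\delta>0$ and $N_0$ such that, for all $N\ge N_0$ and all stimuli $\varphi\ge0$ with $\Capa_N(\varphi)\le\delta$,
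\[
|\cM_N(\varphi)-\Capa_N(\varphi)|\le\eps\Capa_N(\varphi)\;.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Propositions~\ref{pr:log} and~\ref{pr:upper}. For the lower bound, put $C=\Capa_N(\varphi)$ and let $\rho$ minimize $E$. Define a smaller stimulus $\varphi_1\le\varphi$ by
\[
\tphi_1=\min\big((1-\eps)\tphi,\ C\rho/\eps\big)\;.
\]
Then $\|\varphi_1\|_\infty\le\sqrt\lambda/\eps$ and $\|\tphi_1\|_1\le C/\eps$, while
\[
\int\frac{\rho^3}{\tphi_1^2}\le(1-\eps)^{-2}\int\frac{\rho^3}{\tphi^2}+\frac{\eps^2}{C^2}\;.
\]
Propositions~\ref{pr:lower} and~\ref{pr:log}, applied to $\varphi_1$ and $\rho$, give
\[
\cM_N(\varphi)\ge\cM_N(\varphi_1)\ge\big(1-K\eps-KC^2-o(1)\big)C-K\eps^{-3}C^2\;.\qedhere
\]
\end{proof}

\begin{remark}\rm
The theorem also holds for $w_t=d^*w_{xx}-w^3$ on the circle with smooth data $\varphi\ge0$, if one puts $\tphi=\varphi$ and $hQ=0$ in~\eqref{eq:E}. To see this, let $N\to\infty$ in Approach~I. The charges converge as in Proposition~\ref{pr:compact}. The minimizers are bounded in $L^3$, the kernels converge in $L^{3/2}$, and the first term of $E$ is weakly lower semicontinuous. Densities of the form $\varphi$ times a continuous function give the opposite inequality, so the capacities converge too. In this form the theorem is a sharp quantitative version, in the critical one-dimensional case, of the vanishing result of~\cite{BF}.
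\end{remark}

\subsection{One neuron and blocks of neurons}
If $\varphi$ is supported in an arc of length $\ell$, then
\begin{equation}\label{eq:arc}
\Capa_N(\varphi)^{-2}\ge\gamma\log\frac1{\ell+hQ}\;,
\end{equation}
so Theorem~\ref{th:cap} applies to every sufficiently localized stimulus. For one neuron, the only admissible density is $\rho=N\mathbf 1_{\{0\}}$. Since $N/\tilde A\gtrsim Q$ and $\log Q=o(Q^2+\log N)$, we obtain the following result.

\begin{theorem}\label{th:one}
Let $m=1$ and assume~\eqref{eq:H}. Uniformly in $0<A\le\infty$,
\[
\frac1{\mu_N(A)^2}\sim\frac{N^2}{\tilde A^2}+\gamma\log\frac1{hQ}\sim\frac{N^2}{\lambda\arctan^2(A/\sqrt\lambda)}+\frac{\log N}{\sqrt3\,\pi d^*}\;.
\]
\end{theorem}

The first term accounts for the loss inside the stimulated neuron, and the second for the loss while the excitation spreads. For $A=\infty$ they balance when $Q\simeq\sqrt{\log N}$.

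\begin{remark}\rm
In Approach~I, stimulate $\lfloor N^\alpha\rfloor$ adjacent neurons with amplitude $A\ge N$, where $0<\alpha<1$. The bound~\eqref{eq:arc} and the uniform density give $\Capa_N^{-2}\sim\gamma(1-\alpha)\log N$. Thus the whole block carries the charge of only $(1-\alpha)^{-1/2}$ isolated neurons. For instance, $\sqrt N$ adjacent neurons are worth $\sqrt2$ isolated ones.
\end{remark}

\subsection{Arbitrary non-negative stimuli}
We now show that the local capacities play the role of the initial datum. Let $\mathcal I_l$ be the partition of the ring into $2^l$ half-open dyadic arcs. Given stimuli $\varphi_N\ge0$, by~\eqref{eq:arc} we may pass to a subsequence along which
\begin{equation}\label{eq:capI}
\capa(I)=\lim_{N\to\infty}\Capa_N(\varphi_N\mathbf 1_I)
\end{equation}
exists for every dyadic arc $I\in\mathcal I_l$, $l\ge1$. Moreover, $\capa(I)\lesssim l^{-1/2}$.

\begin{theorem}\label{th:arb}
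Let $m=1$ and assume~\eqref{eq:H}. Let $\varphi_N\ge0$ be stimuli for which the limits~\eqref{eq:capI} exist and $\Sigma:=\liminf_{l\to\infty}\sum_{I\in\mathcal I_l}\capa(I)$ is finite. Then there is a unique finite measure $\sigma$ such that
\begin{equation}\label{eq:sigma}
\lim_{l\to\infty}\sum_{I\in\mathcal I_l}|\sigma(I)-\capa(I)|=0\;.
\end{equation}
The responses converge to the unique solution $v\in L^3((0,1)\times B)$ of~\eqref{eq:pde} such that $v(t)\to\sigma$ weakly as $t\to0$.
\end{theorem}
\begin{proof}
Let $w_N$ and $w_{N,I}$ solve~\eqref{eq:abs} with data $\varphi_N$ and $\varphi_N\mathbf 1_I$. Along a subsequence these functions and the responses converge, to $w$, $w_I$ and $v$ respectively. We have $w_I\le w\le\sum_{I\in\mathcal I_l}w_I$. By Theorem~\ref{th:cap} and~\eqref{eq:plateau}, for each fixed $t\in(0,1]$,
\begin{equation}\label{eq:wI}
\|w_I(t)\|_1=(1+o(1))\capa(I)\quad\text{as }l\to\infty\;,\text{ uniformly in }I\in\mathcal I_l\;.
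\end{equation}
Hence $\|w(t)\|_1\le\Sigma$, and the balance of mass gives $w\in L^3((0,1)\times B)$. It follows that $w(t)$ and $w_I(t)$ have weak limits $\sigma$ and $\sigma_I\le\sigma$ as $t\to0$, and that $\sigma(B)\le\Sigma$.

The measure $\sigma$ has no atoms, by the argument of~\cite{BF}. Indeed, testing the equation with a cut-off of the box $R=(0,\delta^2)\times(x-\delta,x+\delta)$ gives $\sigma(\{x\})\lesssim\|w\|_{L^3(R)}^3+\|w\|_{L^3(R)}$, which tends to $0$ with $\delta$.

Next, let $\chi\ge0$ be smooth and vanish exactly on $\bar I$. By Taylor's formula, $\cL^*\chi^3\le K(\chi+hQ)$, so that
\[
\frac d{dt}\int w_{N,I}\chi^3\le\int\big(Kw_{N,I}\chi-w_{N,I}^3\chi^3\big)+KhQ\,t^{-1/2}\le K+KhQ\,t^{-1/2}\;.
\]
Thus $\int w_I(t)\chi^3\le Kt$, and $\sigma_I$ is carried by $\bar I$. By~\eqref{eq:wI},
\[
(1-o(1))\capa(I)\le\sigma_I(B)\le\sigma(I)\;.
\]
Together with $\sigma(B)\le\Sigma$, this proves~\eqref{eq:sigma}, which determines $\sigma$.

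By~\eqref{eq:vw}, $v\in L^3$ and $v(t)\to\sigma$ weakly. If $v'$ is another such solution, both right-hand sides $F(v)-r$ and $F(v')-r'$ are integrable up to $t=0$. Duhamel's formula from $t=0$ gives $\|(v-v')(t)\|_1\to0$, and Proposition~\ref{pr:compact}~ii) gives $v=v'$. Hence the whole sequence converges.
\end{proof}

\section{Multi-dimensional dynamics}\label{sec:multi}
For $m\ge2$ the logarithmic loss disappears. To describe Approach~I, let $V_R$ solve $\dot V=\Delta_{\Z^m}V-V^3$ on $\Z^m$ with $V(0)=R\mathbf 1_{\{0\}}$, where $\Delta_{\Z^m}$ has unit weights. Define
\[
\kappa_m=\lim_{R\to\infty}\lim_{s\to\infty}\sum_{l\in\Z^m}V_R(s,l)\;.
\]
Both limits are monotone. We first observe that very large amplitudes are useless.

\begin{proposition}\label{pr:trunc}
If $R\ge1$ and $R\sqrt\lambda\le A\le\infty$, then
\[
\mu_N(A)\le(1+1/\lambda)\Big(\mu_N(R\sqrt\lambda)+\frac{\sqrt\lambda}{RN}\Big)\;.
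\]
\end{proposition}
\begin{proof}
We may assume $A<\infty$. At some time $t_R\le1/\lambda$ we have $z(t_R,0)=R\sqrt\lambda$. By~\eqref{eq:tilde} and~\eqref{eq:y}, $N\|y(t_R)\|_1\le\sqrt\lambda\,(\pi/2-\arctan R)\le\sqrt\lambda/R$. By contraction, $\|w(1+t_R)\|_1\le\mu_N(R\sqrt\lambda)+\|y(t_R)\|_1$. We conclude by~\eqref{eq:logmass}.
\end{proof}

\begin{theorem}\label{th:multi}
Let $m\in\{2,3\}$ and assume~\eqref{eq:H}. Uniformly in $0<A\le\infty$, one has $\mu_N(A)\simeq\tilde A/N$, and $\mu_N(A)\sim\tilde A/N$ if $Q\to\infty$. In Approach~I,
\[
\mu_N(\infty)\sim\kappa_m\sqrt{d^*}\,N^{1/m-1}\;,\qquad0<\kappa_m<\infty\;.
\]
\end{theorem}
\begin{proof}
We apply Proposition~\ref{pr:lower} with $\rho=N\mathbf 1_{\{0\}}$. By~\eqref{eq:k1}, $\iint u_\rho^3\lesssim\lambda^{m-1}$. Put $p=A/\sqrt\lambda$. Since $\lambda^{(m-1)/2}\tilde A/N\lesssim pQ^{-m}$, we obtain
\[
1-Ke^{-\lambda}-Kp^2Q^{-m}\le N\mu_N(A)/\tilde A\le1+Ke^{-\lambda}\;.
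\]
As $\mu_N$ is increasing, the lower bound may be applied to the amplitude $\min(p,R)\sqrt\lambda$. A small fixed $R$ gives the first claim, and $R=Q^{m/4}$ gives the second.

In Approach~I, take $A=R\sqrt{d_N}$ and write $w(t,hl)=\sqrt{d_N}\,V_N(d_Nt,l)$. Then $V_N$ solves the equation of $V_R$ on $(\Z/n\Z)^m$, and its total mass converges to that of $V_R$ on bounded time intervals. By~\eqref{eq:smooth}, $\|V_N(s)\|_\infty\le K_Rs^{-m/2}$ for $1\le s\le d_N$. So the mass lost between times $s$ and $d_N$ is at most $K_Rs^{1-m}$. Hence $N\mu_N(A)/\sqrt{d_N}$ converges to the inner limit in the definition of $\kappa_m$. Proposition~\ref{pr:trunc} allows us to let $R\to\infty$, and the first claim shows that $0<\kappa_m<\infty$.
\end{proof}

\section{The ignition number}\label{sec:ign}
Let now $m\in\{1,2,3\}$. Fix amplitude bounds $A_N\to\infty$, the choice $A_N=\infty$ being allowed, and write $\mu_N=\mu_N(A_N)$. By Theorems~\ref{th:one} and~\ref{th:multi}, $\mu_N\to0$.

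\subsection{Responses to sparse stimuli}
For $R\ge1$, let $A_N'=\min(A_N,R\sqrt\lambda)$ and $\mu_N'=\mu_N(A'_N)$.

\begin{proposition}\label{pr:single}
One has $N\mu'_N\to\infty$ and $\lim_{R\to\infty}\limsup_N\mu_N/\mu_N'=1$. Moreover, the solution of~\eqref{eq:abs} with datum $A_N'\mathbf 1_{\{0\}}$ satisfies
\begin{equation}\label{eq:eighth}
\|w(t)\|_1\le K_R\,\mu_N'\,t^{-1/8}\qquad(0<t\le1)\;.
\end{equation}
\end{proposition}
\begin{proof}
The first two claims follow from Theorem~\ref{th:one} if $m=1$, and from Theorem~\ref{th:multi} and Proposition~\ref{pr:trunc} otherwise. Next, $\|w(t)\|_1\le A_N'/N\le K_R\tilde A_N'/N$, which proves~\eqref{eq:eighth} if $m\ge2$.

If $m=1$, Theorem~\ref{th:one} gives $\tilde A_N'/N\lesssim\mu_N'\sqrt{\log\lambda}$ and $\mu_N'^2\log\lambda\lesssim1$. Fix $\alpha\in(0,1/2)$. The first bound proves~\eqref{eq:eighth} for $t\le\lambda^{-\alpha}$. If $t\ge\lambda^{-\alpha}$ and $\|w\|_1\le2\mu'_N$ on $[t,1]$, then~\eqref{eq:winf} and~\eqref{eq:logmass} give
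\[
\log\big(\|w(t)\|_1/\mu'_N\big)\le o(1)+K\alpha\,\mu_N'^2\log\lambda\;.
\]
For small $\alpha$ this is less than $\log2$. By continuity, $\|w\|_1\le2\mu_N'$ on all of $[\lambda^{-\alpha},1]$.
\end{proof}

Let $\cR_M$ be the closure of $\{v^\varphi:\varphi\in C^\infty(B),\ \|\varphi\|_1\le M\}$ for locally uniform convergence on $(0,\infty)\times B$.

\begin{theorem}\label{th:reach}
Assume~\eqref{eq:H} and $A_N\to\infty$, and let $k_N\mu_N\to M\in[0,\infty)$. Consider the stimuli, of either sign, that are bounded by $A_N$ and supported on at most $k_N$ neurons.
\begin{itemize}
\item[i)] Every sequence of their responses has a subsequence converging to an element of $\cR_M$.
\item[ii)] Every element of $\cR_M$ is the limit of a sequence of their responses.
\end{itemize}
\end{theorem}
\begin{proof}
i) Extract a subsequence $v_N\to v$. By subadditivity,~\eqref{eq:vw} and~\eqref{eq:plateau},
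\[
\|v_N(s)\|_1\le(1+\eps)(1+o(1))k_N\mu_N+K_\eps s
\]
for each fixed $s\le1$. Therefore
\begin{equation}\label{eq:massM}
\limsup_{s\to0}\|v(s)\|_1\le M\;.
\end{equation}
Choose smooth $\varphi_s$ with $\|\varphi_s\|_1\le M$ and $\|\varphi_s-v(s)\|_1\to0$ as $s\to0$. Since $r(s)=O(\sqrt s)$, Proposition~\ref{pr:compact}~ii) shows that $v^{\varphi_s}-v(s+\cdot)\to0$ locally uniformly. Hence $v\in\cR_M$.

ii) The case $M=0$ is trivial. Otherwise, by a diagonal argument it suffices to approximate $v^\varphi$, where $\varphi$ is smooth and $0<\|\varphi\|_1<M$. Fix $R$ such that $\|\varphi\|_1\limsup\mu_N/\mu_N'<M$. The constants below may depend on $\varphi$ and $R$.

Select each neuron $x$ independently, with probability $p_x=|\varphi(x)|/(N\mu_N')$. Give each selected neuron the potential $\epsilon_xA_N'$, where $\epsilon_x$ is the sign of $\varphi(x)$, and let $v_N$ be the response. The number of selected neurons has mean $(\|\varphi\|_1+o(1))/\mu_N'\to\infty$. So it is at most $k_N$ with probability tending to one.

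Let $w$ be as in Proposition~\ref{pr:single}, and $w_x=w(t,\cdot-x)$. Writing $\sum'$ for sums over the selected neurons, put $W=\sum'\epsilon_xw_x$ and $Z=\sum'w_x$. Then $W(0)=v_N(0)$ and $\dot W=\cL W+F(W)+G$, where
\[
|G|\le Z^3-{\textstyle\sum'}w_x^3+K(Z^2+Z)\;.
\]
Let $e_i=\sum_xp_xw_x^i\le\|\varphi\|_\infty\|w\|_i^i/\mu'_N$. By~\eqref{eq:eighth} and $w\le t^{-1/2}$, we have $e_1\lesssim t^{-1/8}$ and $e_2\lesssim t^{-5/8}$. Independence gives
\[
\mathbb E|G|\le3e_1e_2+e_1^3+K(e_2+e_1^2+e_1)\lesssim t^{-3/4}\;.
\]
Since $F'$ is bounded above and $r_N=O(\sqrt t)$, it follows that $\mathbb E\|v_N(s)-W(s)\|_1\lesssim s^{1/4}$ for $s\le1$.

Fix $s\le1$. The variance of $W(s,x)$ is at most $e_2(s)\lesssim s^{-1/8}\|w(s)\|_\infty$, which tends to $0$ by~\eqref{eq:winf}. Its mean is $w(s)*\varphi/\mu'_N$, and $\|w(s)\|_1\sim\mu_N'$ by~\eqref{eq:plateau}. Testing~\eqref{eq:abs} with $\sum_i\sin^2\pi x_i$ gives
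\[
\int w(s,x)\operatorname{dist}(x,0)^2\,dx\lesssim\int_0^s\|w\|_1\lesssim\mu_N's^{7/8}\;.
\]
Hence the mean differs from $\varphi$ by $O(s^{7/16})+o(1)$. Altogether,
\[
\limsup_N\mathbb E\|v_N(s)-\varphi\|_1\lesssim s^{1/4}\;.
\]
The response $\bar v_N$ to the smooth stimulus $\varphi$ equals $\varphi+O(s)$ at time $s$, and both recovery variables are $O(\sqrt s)$. We apply Proposition~\ref{pr:compact}~ii) from time $s$, and let first $N\to\infty$, then $s\to0$, and then $\delta\to0$. We find that $v_N-\bar v_N\to0$ in probability, locally uniformly for $t>0$. Since $\bar v_N\to v^\varphi$, suitable realizations provide the required stimuli.
\end{proof}

\subsection{Counting the stimulated neurons}
The function $M_*$ is non-decreasing. We denote its left limit by $M_*(\vartheta^-)$.

\begin{theorem}\label{th:ign}
Assume~\eqref{eq:H} and $A_N\to\infty$, and let $k^*_N=k_N^*(A_N)$ be as in Definition~\ref{def:ign}. Then
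\[
0<M_*(\vartheta^-)\le\liminf_Nk_N^*\mu_N\le\limsup_Nk_N^*\mu_N\le M_*(\vartheta)\le1\;.
\]
In particular, for all but countably many admissible thresholds $\vartheta$,
\[
k_N^*\sim M_*(\vartheta)/\mu_N\;.
\]
If the window $[\tau,T]$ is replaced by $[\tau,\infty)$, one still has $k_N^*\simeq1/\mu_N$.
\end{theorem}
\begin{proof}
Positivity follows from Proposition~\ref{pr:compact}~ii), by comparing with the zero solution. If $\Phi(v^\varphi)>\vartheta$, Theorem~\ref{th:reach}~ii) provides igniting stimuli on at most $\|\varphi\|_1/\mu_N$ neurons for large $N$. This is the upper bound. Conversely, let $k_N^*\mu_N\to M$ along a subsequence. Theorem~\ref{th:reach}~i) provides $v\in\cR_M$ with $\Phi(v)\ge\vartheta$. Hence $M_*(\vartheta')\le M$ for all $\vartheta'<\vartheta$.

For the unbounded window only the lower bound is new. Suppose that $k_N^*\mu_N\to0$ along a subsequence. The corresponding responses tend to $0$, and so does $\|r_N(\tau)\|_\infty$. Let $t_1>\tau$ be the first time at which $\|v_N\|_\infty=a$. On $[\tau,t_1]$ we have $v_NF(v_N)\le0$, so that $\int(v_N^2+r_N^2/b)$ does not increase (the second term is omitted if $b=0$). Also $|r_N|\le ab/c+o(1)$ there. Thus $\|v_N\|_1=o(1)$ on $[\tau/2,t_1]$, and Duhamel's formula with~\eqref{eq:smooth} gives
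\[
a=\|v_N(t_1)\|_\infty\le ae^{-\lambda\delta}+o(1)\,\delta^{-m/2}+K\delta\;.
\]
This is false for small $\delta$ and large $N$. So no neuron fires after time $\tau$, a contradiction.
\end{proof}

Table~\ref{tab} lists the values given by Theorems~\ref{th:one} and~\ref{th:multi} when the amplitude is unrestricted. For Approach~II on the ring we used $\lambda\sim2dQ$ and $dQ^3\sim3d^*N^2$. The factor $M_*$ is the same for both approaches.

\begin{table}[ht]
\centering
\caption{Asymptotic equivalents of $1/\mu_N(\infty)$ for the symmetric networks.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{ccc}
& Approach I & Approach II\\\hline
$m=1$ & $\displaystyle\Big(\frac{\log N}{\sqrt3\,\pi d^*}\Big)^{1/2}$ & $\displaystyle\frac{\sqrt2\;N^{2/3}}{\pi(3d^2d^*)^{1/6}}$\\
$m=2,3$ & $\displaystyle\frac{N^{1-1/m}}{\kappa_m\sqrt{d^*}}$ & $\displaystyle\frac{2N}{\pi\sqrt\lambda}\simeq N^{\frac{m+1}{m+2}}$
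\end{tabular}
\end{table}

\begin{remark}\rm
It is essential that the stimulated neurons be scattered. On the ring, suppose that they lie in arcs of length tending to zero. By~\eqref{eq:arc}, Theorem~\ref{th:cap} and Proposition~\ref{pr:plateau}, every limit satisfies~\eqref{eq:massM} with $M=0$, and therefore vanishes. Hence a block of adjacent neurons ignites only if it contains a number of neurons proportional to $N$, as in the experiments of~\cite{CC}, whatever the amplitude.
\end{remark}

\subsection{Networks without recovery}
If $b=0$, neither a window nor a threshold is needed. Let $k_N^\infty$ be the least size of the support of a stimulus, bounded by $A_N$, whose response tends to $1$ as $t\to\infty$. Let $M_\infty$ be the infimum of $\|\varphi\|_1$ over the smooth $\varphi$ such that $v^\varphi(t)\to1$ uniformly. As before, $0<M_\infty\le1$.

\begin{theorem}\label{th:nag}
If $b=0$,~\eqref{eq:H} holds and $A_N\to\infty$, then $k_N^\infty\sim M_\infty/\mu_N$.
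\end{theorem}
\begin{proof}
In both models, a solution that is at some time everywhere above $a$ tends to $1$, and one that is everywhere below $a$ tends to $0$. Hence Theorem~\ref{th:reach}~ii) gives the upper bound.

Let $k_N^\infty\mu_N\to M$ along a subsequence, and let $v$ be a limit of the corresponding responses. Then $\max v(t)\ge a$ for all $t>0$. By~\eqref{eq:massM}, for any $\eps>0$ there are $s>0$ and a smooth $\varphi\ge v(s)$ with $\|\varphi\|_1\le M+\eps$. So $v_1=v^\varphi$ does not tend to $0$. It remains to show that $v_2=v^{\varphi+\eps}$ tends to $1$, which gives $M_\infty\le M+2\eps$. This sharp threshold property follows from the standard sliding argument.

Suppose that it fails. In a moving frame, the equation is a gradient system with precompact orbits. So every diverging sequence of times has a subsequence along which $v_1$ and $v_2$ converge to equilibria $v_1^\infty\le v_2^\infty$. Since $0$ and $1$ are stable, both equilibria have values in $(0,1)$. Since $\int F(v_i^\infty)=0$, both take the value $a$. By comparison, $v_2^\infty$ also lies above all small translates of $v_1^\infty$.

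If the two equilibria were different, they would have different means. By the strong maximum principle, $v_2^\infty$ could then never touch a translate of $v_1^\infty$ from above. By continuity it would lie strictly above all translates, which is impossible as both take the value $a$. Thus they coincide and are constant, hence equal to $a$. We conclude that $v_1,v_2\to a$. But $F'(a)>0$, so the positive difference $v_2-v_1$ grows exponentially, a contradiction.
\end{proof}

\section{Conclusions}
Networks with the same continuum limit may need very different numbers of stimulated neurons in order to fire. For diverging amplitude bounds, and outside a countable set of thresholds, the ignition number is asymptotically the quotient of two quantities. One is a critical mass, which depends only on the limit equation. The other is the charge of a neuron, which depends on the connection topology and which we have computed. On the ring, the variational formula also shows how the charges of nearby neurons interfere.

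The saturation of the charge occurs at amplitudes that diverge with $N$, and so it relies on the cubic growth of the FitzHugh-Nagumo nonlinearity. We have not computed $M_*$, nor shown that the exceptional set of thresholds is empty. With recovery and an unbounded observation time, we have obtained the order of the ignition number but not its constant.

\end{document}
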